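# How many linear covariates can nonparametric regression afford? A sharp threshold under an unknown design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariates that enter a regression function linearly, even through interactions, are regarded as exempt from the *curse of dimensionality*. We find where this exemption ends when the design is unknown. The regression function has $d$ covariates, bounded derivatives up to a fixed order $s\ge3$, and at most $k$ nonlinear covariates, with $k\geq1$ fixed. The errors are Gaussian. The design density on the cube is only known to be at least $c$ times the uniform one, for a fixed $0<c<1$. We consider estimation in $L^2$, estimation at the centre of the cube, and selection of the nonlinear covariates for every fixed lower bound on their curvature at the centre. Each task has a uniformly consistent solution if and only if
$$\frac{\log n-\gamma d}{\sqrt d}\to\infty,\qquad \gamma=-\log\int_0^1\frac{du}{2u^u(1-u)^{1-u}}\approx0.1766 .$$
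So the critical dimension is about $5.66\log n$, however close $c$ is to one. Under the same curvature condition, the oracle property holds at the centre up to a smaller multiple of $\log n$. In contrast, if the design is exactly uniform, or if $k=0$ and $c>1/2$, consistent $L^2$ estimation is possible if and only if $\log d=o(\log n)$.

**Keywords:** multivariate nonparametric regression, minimax lower bounds, unknown design, model selection.

**AMS classifications:** 62G08, 62C20, 62G10, 94A24.

## 1. Introduction

Consider $n$ independent observations from the model
$$Y_i=m(X_i)+\varepsilon_i,\qquad X_i\in\mathcal X=[-1,1]^d, \tag{1}$$
with $N(0,\sigma^2)$ errors independent of the covariates. Write $U$ for the uniform distribution on $\mathcal X$ and $f$ for the density of $X_i$ with respect to $U$. Covariate $j$ is *nonlinear* if $\partial_j^2m\not\equiv0$, and $C(m)$ is the set of such covariates. We call the others *linear*. They may interact in any way with each other and with the nonlinear ones.

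Giordano and Parrella (2014) proposed to measure sparseness by $k=|C(m)|$. For a uniform design, they give the rate $n^{-4/(4+k)}$ for the squared error of their BID estimator at a point. Their Remark 3 allows $O(\log n/\log\log n)$ linear covariates in the selection step. For other designs they keep $d$ fixed and transform each covariate by its empirical distribution function. Then $k$ is replaced in the rate by the number of all relevant covariates. Note also that the transformed design is uniform only if the covariates are independent.

Several papers study the admissible dimension in related settings. Lafferty and Wasserman (2008) allow $d=O(\log n/\log\log n)$ and Bertin and Lecué (2008) a small multiple of $\log n$, both with a bounded number of relevant covariates. Giordano, Lahiri and Parrella (2020) separate linear from nonlinear covariates with $d$ polynomial in $n$, under their regularity conditions. The closest lower bound is due to Comminges and Dalalyan (2012). In a Sobolev class, they show that consistent selection requires $O(\log n)$ relevant covariates. There all these covariates may be nonlinear, and the necessary and sufficient conditions have different constants.

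The harm done by an unknown design has its own literature: see Dudley et al. (1994), Robins and Ritov (1997) and, recently, Aronow and Lopatto (2026). Our condition $f\ge c$ means that a uniform sample is mixed with other, correctly labelled, points. This is a regression version of the oblivious monotone adversary of Larsen, Pabbaraju and Shetty (2026), who show that it does not worsen the optimal rate for binary VC classes.

Our aim is to find exactly how many linear covariates any procedure can handle, uniformly over bounded smooth $m$ and all $f\ge c$. The contributions are the following.

- For $k\ge1$ and $0<c<1$, we give a necessary and sufficient condition on $(n,d)$ for consistency in $L^2$, at the centre, and in selection. The main part is the lower bound, which needs only one nonlinear covariate.
- We show that the oracle property at the centre survives arbitrary dependence subject to $f\ge c$, with $d$ a small multiple of $\log n$. The order $\log n$ cannot be improved.
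- For $L^2$ loss, we show that the threshold is due to the design. It moves to $d=n^{o(1)}$ when $c=1$. When $k=0$, it jumps from $5.66\log n$ to $n^{o(1)}$ as $c$ crosses $1/2$.

Section 2 sets the notation. Section 3 defines the estimators and section 4 describes the least favourable designs. Section 5 states the main results, and section 6 treats the cases with no logarithmic threshold. Assumptions, proofs and lemmas are in the two appendices.

## 2. Fundamentals of multiaffine functions

Let $\mathcal M_k$ be the class of $m\in C^s(\mathcal X)$ with $|C(m)|\le k$ and all partial derivatives of orders $0,\dots,s$ bounded by one. Let $\mathcal M_k(\delta)$ be the subclass where $|\partial_j^2m(0)|\ge\delta$ for all $j\in C(m)$. This is a uniform version of assumption (A3) of Giordano and Parrella (2014), at the point used in their simulations. Let $\mathcal F_c$ be the set of densities $f\ge c$, and let $\|\cdot\|$ be the norm of $L^2(U)$. The minimax risks are
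$$R_2=\inf_{\hat m}\sup_{\mathcal M_k\times\mathcal F_c}E\|\hat m-m\|^2,\qquad R(x)=\inf_{\hat m}\sup_{\mathcal M_k\times\mathcal F_c}E[\hat m(x)-m(x)]^2,$$
$$R_{\rm sel}(\delta)=\inf_{\hat C}\sup_{\mathcal M_k(\delta)\times\mathcal F_c}P\{\hat C\ne C(m)\}.$$

Each $x\in\mathcal X$ is the mean of a product distribution on the vertices,
$$\mu_x(v)=\prod_{j=1}^d\frac{1+x_jv_j}2,\qquad v\in\{-1,1\}^d .$$
Write $x^J=\prod_{j\in J}x_j$. If $g$ is affine in each coordinate outside a set $S$, then
$$g(x)=\sum_v\mu_x(v)\,g(x_S,v_{S^c})=\sum_{J\subseteq S^c}g_J(x_S)\,x^J. \tag{2}$$
The monomials are orthogonal both on the vertices and under $U$, so
$$\sum_Jg_J(x_S)^2\le\|g\|_\infty^2,\qquad \|g\|^2=\sum_J3^{-|J|}\|g_J\|^2. \tag{3}$$
When $S=\varnothing$ we call $g$ *multiaffine*. All its partial derivatives are then bounded by $\max_v|g(v)|$.

Let $H(x)$ be the entropy of $\mu_x$. The definition of $\gamma$ gives $\int e^HdU=2^de^{-\gamma d}$. Hence
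$$\omega(x)=2^{-d}e^{H(x)+\gamma d},\qquad d\nu=\omega\,dU \tag{4}$$
defines a symmetric product distribution $\nu$. The binary entropy has mean $1/2$ on $[0,1]$, so Jensen's inequality gives $e^{2\gamma}\le4/e$, and $0<\gamma<0.2$.

For $V\sim\mu_x$, the variable $-\log\mu_x(V)$ has mean $H(x)$. It is a sum of $d$ independent terms with variances $(1-x_j^2)\operatorname{artanh}^2x_j$ and uniformly bounded third absolute moments. Finally, put
$$\Delta_n=\frac{\log n-\gamma d}{\sqrt d}.$$

## 3. The estimation method

The estimator is weighted least squares, with weights that make the observed design imitate $\nu$. Choosing weights by a worst-case criterion is in the spirit of Donoho (1994).

Let $\mathcal G=\mathcal M_k-\mathcal M_k$. For $w\in[0,\infty)^n$, define
$$D(w)=\sup_{g\in\mathcal G}\Big|\sum_iw_ig(X_i)^2-\int g^2d\nu\Big|+2E_{\varepsilon'}\sup_{g\in\mathcal G}\sum_iw_i\varepsilon_i'g(X_i),$$
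where $\varepsilon'$ is an independent copy of the errors. Among the data, $D$ involves only the covariates. Let $\hat w$ minimize $D$, and let $\hat m$ minimize $\sum_i\hat w_i[Y_i-m(X_i)]^2$ over $\mathcal M_k$. Both minimizations are up to $1/n$ and over countable dense sets, which ensures measurability. Put
$$\hat C=\{j:|\partial_j^2\hat m(0)|>\delta/2\}.$$

A second step gives the oracle rate. Let $h=n^{-1/(4+|\hat C|)}$ and keep the observations with $|X_{ij}|\le h$ for all $j\in\hat C$. Choose real weights on them that minimize $h^2\|w\|_1+\sigma\|w\|_2$, subject to
$$\sum_iw_iq(X_i)=q(0)\quad\text{for every multiaffine }q. \tag{5}$$
Set $\tilde m(0)=\sum_iw_iY_i$, or zero if (5) is infeasible. We make no claim of computational efficiency for these procedures.

## 4. The least favourable designs

This section is an informal guide to the lower bound.

By (2), a multiaffine function is the expected output of a noisy channel that sends $x$ to a vertex drawn from $\mu_x$. Up to about $e^{\gamma d}$ uniform points can be given disjoint decoding sets, as in random coding (Shannon, 1948; Feinstein, 1954). So a bounded multiaffine function can take prescribed small values at all these points and be close to zero on almost all of the cube. A design that puts mass on them can make the data imitate a different regression function. With more points the output distributions overlap, as in the soft covering lemma of Wyner (1975), and this gives the upper bound.

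Two features could reveal the imitation. First, there is room for barely more than $n$ planted points, so some are sampled repeatedly. We hide the repetitions by Poisson moment matching, a device used in distribution property estimation (see Wu and Yang, 2016).

Second, the interpolant leaks onto the other points, and our bound on the leakage is far above $n^{-1/2}$. We therefore plant the points in $d+1$ generations. Each generation cancels, in distribution, the leakage of the previous one, and its own leakage bound is at most half as large. This recursion is what allows the two bounds to meet.

## 5. Theoretical results

Throughout, $n\to\infty$, $d=d_n$, and assumptions (A1)–(A3) of the appendix hold.

**Theorem 1** (lower bound). *Suppose that $k\ge1$ and $0<c<1$, or that $k=0$ and $0<c<1/2$. For every $A\ge0$ there is $\delta>0$ such that, along any sequence with $\Delta_n\le A$,*
$$\liminf R_2\ge\delta,\qquad \liminf\ \inf_{x\in\mathcal X}R(x)\ge\delta .$$
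*If $k\ge1$, then also $\liminf R_{\rm sel}(\delta)\ge1/2$.*

**Theorem 2** (consistency). *Let $k\ge0$ and $0<c\le1$. If $\Delta_n\to\infty$, then $R_2\to0$, $R(0)\to0$, and $R_{\rm sel}(\delta)\to0$ for every $\delta>0$. The estimators $\hat m$ and $\hat C$ attain these limits.*

Applying Theorem 1 to subsequences gives the exact condition.

**Corollary 1** (sharp threshold). *For $k$ and $c$ as in Theorem 1, the following are equivalent: $\Delta_n\to\infty$; $R_2\to0$; $R(0)\to0$. If $k\ge1$, they are also equivalent to $R_{\rm sel}(\delta)\to0$ for every $\delta>0$.*

**Remark 1:** (*model selection*) The proof of Theorem 1 compares $C(m)=\varnothing$ with $C(m)=\{1\}$. So, beyond the threshold, no test of linearity is asymptotically better than a coin toss in the minimax sense. This is so even if the suspect covariate is known and the design is within total variation $1-c$ of the uniform one.

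**Remark 2:** (*marginal distributions*) For $c<1/2$, Theorem 1 remains true if all one-dimensional marginal densities must lie in $[1-\eta,1+\eta]$, for any fixed $\eta>0$. The obstruction is then the dependence among the covariates.

**Theorem 3** (oracle property). *Let $0<c\le1$, $\delta>0$ and $d\le a\log n$, where $a<4/[(4+k)\log4]$. Uniformly over $\mathcal M_k(\delta)\times\mathcal F_c$,*
$$P\{\hat C=C(m)\}\to1,\qquad[\tilde m(0)-m(0)]^2=O_p\big(n^{-4/(4+|C(m)|)}\big).$$

**Remark 3:** (*scope*) The rate in Theorem 3 is the benchmark of Giordano and Parrella (2014), and it does not exploit derivatives beyond the second. We do not determine the best constant $a$. The densities used in Theorem 1 are not bounded above uniformly in $n$, and we do not claim the same threshold under such a bound.

## 6. Extension to uniform designs and purely multiaffine models

**Theorem 4** (no logarithmic threshold). *Suppose that $c=1$, or that $k=0$ and $c>1/2$. Then $R_2\to0$ if and only if $\log d=o(\log n)$.*

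Corollary 1 and Theorem 4 settle $L^2$ consistency for every pair $(k,c)$ except $(0,1/2)$, which we leave open.

The special role of $k=0$ has a simple explanation. If $c>1/2$, the uniform observations are a majority. By Lemma 3, two bounded multiaffine functions that nearly agree on a fixed fraction of the cube are close in $L^2$, whatever the dimension. One nonlinear covariate destroys this rigidity. The two functions may then differ only on a thin slab, where the planted points are no longer a minority.

## A. Assumptions and proofs

(A1) The pairs $(X_i,\varepsilon_i)$ are i.i.d., with $\varepsilon_i\sim N(0,\sigma^2)$ independent of $X_i$.

(A2) The function $m\in\mathcal M_k$ and the density $f\in\mathcal F_c$ are unknown.

(A3) The constants $k\ge0$, $s\ge3$, $c\in(0,1]$ and $\sigma>0$ are fixed and known.

The letter $K$ denotes constants independent of $n,d,m,f$. We use the marking theorem, the exponential formula and the Mecke formula for Poisson processes (Last and Penrose, 2017). We also use that the total variation distance between two Poisson processes is at most the variation norm $\|\cdot\|_{\rm var}$ of the difference of their intensities.

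**Proof of Theorem 1.** Since $\Delta_n\le A$, we have $d\to\infty$. The risks do not increase with $n$, so we may take $n=\lfloor e^{\gamma d+A\sqrt d}\rfloor$ and $d$ large. Put $\tilde n=2n/c$. We take $N,\kappa,\mathcal P,B,\Omega,K_0$ and $I_{\mathcal S}$ from Lemma 1, and $\Gamma$ and $\beta_{z,r}$ from Lemma 2.

*Step 1: two hypotheses.* Fix $x^*\in\mathcal X$. If $c<1/2$, let $\alpha=1$ and $\mathcal Z=\mathcal X$. Otherwise choose $\alpha>0$ with $c(1+\alpha)<1$, and let $\mathcal Z=\{x:|x_1-x_1^*|\le\alpha\}$. In both cases $U(\mathcal Z)\le\alpha$. Choose $c'$ with $c<c'<c'':=1/(1+\alpha)$.

Put $\epsilon_0=1/(4K_0)$. If $k=0$, let $\psi\equiv\epsilon_0$. If $k\ge1$, let $\psi$ be smooth, even and supported in $[-\alpha,\alpha]$, with $\psi(0)\psi''(0)\ne0$ and derivatives of orders $0,\dots,s$ bounded by $\epsilon_0$. Define
$$m^0=0,\qquad m^1(x)=\psi(x_1-x_1^*).$$
With $b=(c''-c')/d$ and $r_l=2^{-l}/d$ for $l\geq1$, define measures on $[0,1]\times\mathbb R$ by
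$$W_l(z)=c'\delta_{(0,z)}+b\sum_{i=l}^d\beta_{z,r_i},\qquad l=1,\dots,d+1 .$$
Since $m^0=m^1$ outside $\mathcal Z$, the measure
$$\rho_x^*=W_1(m^\theta(x))+1_{\mathcal Z}(x)\,W_1(m^{1-\theta}(x))$$
is the same for $\theta=0$ and $\theta=1$. From now on fix $\theta$.

*Step 2: atoms and clusters.* For a family $\rho=(\rho_x)$ of measures on $[0,1]\times\mathbb R$, let $\Pi(\rho)$ be the Poisson process with intensity $\tilde n\,U(dx)\,\Gamma[\rho_x]$. Its points are *clusters* $(x;y_1,\dots,y_j)$ of responses at a common location.

Suppose that $\int\lambda^{-1}d\rho_x$ is bounded. To *draw atoms from $\rho$* means to draw a Poisson process of triples $(\xi,\lambda_\xi,z_\xi)$ with intensity
$$\tilde n\,U(d\xi)\,\lambda^{-1}\rho_\xi(d\lambda,dz).$$
Each atom emits a Poisson$(\lambda_\xi)$ number of independent $N(z_\xi,\sigma^2)$ responses at $\xi$. By the marking theorem, the nonempty clusters so emitted form $\Pi(\rho)$.

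*Step 3: the generations.* Write $\bar m=m^{1-\theta}$. Apply Lemma 2, with $z=\bar m(x)$ and $r=r_1$, to $c'\delta_{(\kappa,z)}$ and its translate $c'\delta_{(0,z)}$. It gives $\pi_x^0$ with $|\pi_x^0|\le Kd^8\kappa\le b$. Draw generation 0 from the nonnegative measures
$$\rho_x^0=1_{\mathcal Z}(x)\Big[c'\delta_{(\kappa,\bar m(x))}+b\sum_{i=1}^d\beta_{\bar m(x),r_i}+\pi_x^0\beta_{\bar m(x),r_1}\Big].$$
They satisfy
$$\big\|\Gamma[\rho_x^0]-1_{\mathcal Z}(x)\Gamma[W_1(\bar m(x))]\big\|_{\rm var}\le K2^{-d}. \tag{6}$$

Put $m_0=m^\theta$. Once generations $0,\dots,l-1$ are drawn, let $\mathcal S_l$ list their locations, by generation and lexicographically within each. Define
$$m_l=m^\theta+I_{\mathcal S_l}\big(z_\xi-m^\theta(\xi)\big)_{\xi\in\mathcal S_l}.$$
For $1\le l\le d$, call $x$ *tame* if $|m_l(x)-m_{l-1}(x)|\le\tau r_l$, where $\tau=2K_0d\kappa=2K_0d^{-10}$.

At a tame $x$, apply Lemma 2 with $z=m_l(x)$ and $r=r_l$ to $W_l(m_l(x))$ and its translate $W_l(m_{l-1}(x))$. It gives $\pi_x^l$ with $|\pi_x^l|\le Kd^{-2}\le b$. At other $x$ put $\pi_x^l=0$. Given the past, draw generation $l$ from
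$$\rho_x^l=(b+\pi_x^l)\,\beta_{m_l(x),r_l}.$$
Since $W_l(z)=b\beta_{z,r_l}+W_{l+1}(z)$, we have
$$\big\|\Gamma[W_l(m_{l-1}(x))]-\Gamma[\rho_x^l+W_{l+1}(m_l(x))]\big\|_{\rm var}\le K2^{-d}+2\cdot1\{x\text{ not tame}\}. \tag{7}$$
The regression function is $m=m_{d+1}$.

*Step 4: properties of $m$.* We have $\int\lambda^{-1}d\beta_{z,r}=2$. So the locations of generation 0 have intensity at most $\tilde n(1/\kappa+4bd)U$, and those of each later generation have conditional intensity at most $4b\tilde nU$. These bounds sum to at most $NU$. We can therefore construct the generations by successively thinning and marking independent parts of $\mathcal P$. Then $\mathcal S_l\subseteq\mathcal P$ for every $l$.

Work on $\Omega$. By Lemma 1, $m_l(\xi)=z_\xi$ on $\mathcal S_l$. The difference $m_{l+1}-m_l$ lies in the range of $I_{\mathcal S_{l+1}}$. It vanishes at earlier generations and is at most $r_l$ in absolute value at generation $l$, where we set $r_0=\epsilon_0+r_1$. Hence, for $0\le l\le d$,
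$$\|m_{l+1}-m_l\|_\infty\le K_0r_l,\qquad|m_{l+1}-m_l|\le K_0\kappa r_l\ \text{ outside }B\cup\mathcal P. \tag{8}$$
Since $r_l\le2d\,r_{l+1}$, every point outside $B\cup\mathcal P$ is tame at every stage. Summing (8) gives
$$\|m-m^\theta\|_\infty\le\tfrac12,\qquad|m-m^\theta|\le\kappa\ \text{ outside }B\cup\mathcal P. \tag{9}$$
The function $m-m^\theta$ is multiaffine. So $m\in\mathcal M_k$ and $\partial_j^2m=\partial_j^2m^\theta$ for all $j$.

*Step 5: the law of the clusters.* For $1\le l\le d+1$, take the clusters emitted by generations $0,\dots,l-1$ and add a conditionally independent process $\Pi(W_l(m_{l-1}(\cdot)))$. Let $Q_l$ be the law of this superposition. By (6), $Q_1$ is within total variation $K\tilde n2^{-d}$ of the law of $\Pi(\rho^*)$.

To compare $Q_l$ with $Q_{l+1}$, condition on generations $0,\dots,l-1$ and their clusters. This fixes $m_{l-1}$, $m_l$ and $\rho^l$. The remaining clusters form $\Pi(W_l(m_{l-1}))$ under $Q_l$, and $\Pi(\rho^l+W_{l+1}(m_l))$ under $Q_{l+1}$. By (7) and Step 4,
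$$\mathrm{TV}(Q_l,Q_{l+1})\le K\tilde n2^{-d}+2\tilde n\,E\,U(B)+P(\Omega^c).$$
The sum over $l\le d$ tends to zero, by Lemma 1, $d\tilde n\le N$ and $\gamma<\log2$.

In $Q_{d+1}$, the added process consists of single responses with mean $m_d(x)$, at locations of intensity $c'\tilde nU$. By (8), replacing $m_d$ with $m$ changes the law by at most $K\tilde nr_d+P(\Omega^c)=o(1)$.

Make this replacement and forget the grouping into clusters. Given $\mathcal P$ and the atoms, on $\Omega$, the observations form a Poisson process with intensity $\Lambda(dx)\,N(m(x),\sigma^2)$, where
$$\Lambda=c'\tilde nU+\sum_\xi\lambda_\xi\delta_\xi .$$
Their unconditional law is within $o(1)$ of a law that does not depend on $\theta$.

*Step 6: return to model (1).* Each $\pi_x^l$ has integral zero, so the total mass of each generation has a deterministic conditional mean. Its conditional variance is at most that mean, because $\lambda\le1$. Thus
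$$E\Lambda(\mathcal X)=\tilde nc''[1+U(\mathcal Z)]\le\tilde n,\qquad \operatorname{Var}\Lambda(\mathcal X)\le\tilde n.$$
With probability tending to one, $2n\le\Lambda(\mathcal X)\le\tilde nc'/c$.

Cut each axis into $M=\lceil n^{2/3}\rceil$ equal intervals. Move each observed location to an independent uniform position in its cell. The normalized design measure now has a density $f\ge c'\tilde n/\Lambda(\mathcal X)\ge c$.

The function $m$ varies by at most $2d/M$ on a cell. Given the old and new locations, compare the responses with ones centred at the values of $m$ at the new locations. The expected Kullback–Leibler divergence is $O(nd^2/M^2)=o(1)$. Finally, there are at least $n$ observations with probability tending to one, and we keep $n$ of them in random order.

These operations do not depend on $\theta$. Condition the law of $(m,f)$ on $\Omega$ and on the bound for $\Lambda(\mathcal X)$. We obtain two priors on $\mathcal M_k\times\mathcal F_c$ whose mixture distributions for the sample are at total variation distance $o(1)$.

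*Step 7: conclusion.* The two error probabilities of any test between the priors sum to at least $1-o(1)$. By (9) and Lemma 1, under prior $\theta$ both $\|m-m^\theta\|$ and $|m(x^*)-m^\theta(x^*)|$ tend to zero in probability, uniformly in $x^*$. Also, $\|m^1\|$ and $|m^1(x^*)|$ are bounded away from zero uniformly in $x^*$. Testing by the nearer hypothesis gives the bounds on $R_2$ and $R(x^*)$.

For $k\ge1$ and $x^*=0$, both priors are supported on $\mathcal M_k(\delta)$ when $\delta\le|\psi''(0)|$. They have $C(m)=\varnothing$ and $C(m)=\{1\}$, respectively. This gives the bound on $R_{\rm sel}$. □

**Proof of Remark 2.** Here $\mathcal Z=\mathcal X$. Let $L$ be the $\Lambda$-mass of one of the $dM$ coordinate slabs of Step 6. Its mean is $\tilde n/M$. The exponential formula, applied one generation at a time, gives $Ee^{t(L-\tilde n/M)}\le e^{t^2\tilde n/M}$ for $|t|\le1$. Since $\tilde n/M\asymp n^{1/3}$, a union bound shows that all marginal densities of $f$ tend to one uniformly, in probability. Add the required event to the conditioning in Step 6. □

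**Proof of Theorem 2.** Let $\hat g=\hat m-m$. The least squares inequality reads
$$\sum_i\hat w_i\hat g(X_i)^2\le2\sum_i\hat w_i\varepsilon_i\hat g(X_i)+1/n.$$
Since $\hat w$ depends only on the covariates, any random nonnegative weights $w^*$ satisfy
$$E\int\hat g^2d\nu\le E\,D(w^*)+2/n .$$

Mark observation $i$ with probability $c/f(X_i)$, and let $Z_i$ be the indicator of the mark. Take $w_i^*=Z_i\omega(X_i)/(cn)$. For bounded $F$,
$$E\sum_iw_i^*F(X_i)=\int F\,d\nu,\qquad E\sum_iw_i^{*2}F(X_i)=\frac1{cn}\int\omega F\,d\nu. \tag{10}$$
The map $u\mapsto u^2/w_i^*$ is 4-Lipschitz on $|u|\le2w_i^*$. Symmetrization, contraction and the comparison of Rademacher with Gaussian averages (Ledoux and Talagrand, 1991) therefore give
$$E\,D(w^*)\le KG,\qquad G=E\sup_{g\in\mathcal G}\Big|\sum_iw_i^*\zeta_ig(X_i)\Big|,$$
where the $\zeta_i$ are independent standard normal variables.

Put $t=\Delta_n\sqrt d/2$, so that $n=e^{\gamma d+2t}$. Define
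$$\tilde\mu_x(v)=\mu_x(v)\,1\{\mu_x(v)\le e^{-H(x)+t}\}.$$
By Chebyshev's inequality, $\sum_v[\mu_x(v)-\tilde\mu_x(v)]\le K\Delta_n^{-2}$ for every $x$.

For each $S$ with $|S|\le2k$, cut $[-1,1]^S$ into $L^{|S|}$ equal cubes $Q$ with centres $x_Q$, where $L=\lceil t\rceil$. There are at most $(1+dL)^{2k}$ pairs $(S,Q)$. By (2), each $g\in\mathcal G$ is, for some $S$, uniformly within $K(\Delta_n^{-2}+L^{-1})$ of
$$\sum_Q\sum_v1\{x_S\in Q\}\,\tilde\mu_x(v)\,g(x_Q,v_{S^c}).$$
We have $\omega(x)\tilde\mu_x(v)\le2^{-d}e^{\gamma d+t}$ by (4), and $\int\mu_x(v)\,d\nu(x)=2^{-d}$ by symmetry. So (10) gives, for each $S,Q,v$,
$$E\Big[\sum_iw_i^*\zeta_i1\{X_{i,S}\in Q\}\tilde\mu_{X_i}(v)\Big]^2\le4^{-d}e^{-t}/c .$$
Take square roots and sum over $S,Q,v$. Since $|g|\le2$ and $E\sum_iw_i^*|\zeta_i|\le1$,
$$G\le K\big[\Delta_n^{-2}+L^{-1}+(1+dL)^{2k}e^{-t/2}\big].$$
This tends to zero, because $t\to\infty$ and $d=o(t^2)$.

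Each factor of $\omega$ is at least $1/2$, so each coordinate has second moment at least $1/6$ under $\nu$. For $g\in\mathcal G$ it follows that $\int g^2d\nu\ge4^{-k}\sum_J6^{-|J|}\|g_J\|^2$. By (3) and the Cauchy–Schwarz inequality,
$$\|g\|^2\le2\Big(\sum_J9^{-|J|}\|g_J\|^2\Big)^{1/2}\le2^{k+1}\Big(\int g^2d\nu\Big)^{1/2}.$$
Hence $E\|\hat g\|^2\to0$ uniformly.

Finally, $\hat g_\varnothing(x_S)=\hat g(x_S,0)$ depends on at most $2k$ variables, is bounded in $C^3$, and has norm at most $\|\hat g\|$. By the Arzelà–Ascoli theorem, such functions tend to zero in $C^2$ whenever they do in $L^2$. Also, $\partial_j^2\hat g=0$ for $j\notin S$. So the bounded variable $|\hat g(0)|+\max_j|\partial_j^2\hat g(0)|$ tends to zero in probability, uniformly in $(m,f)$. The other two claims follow. □

**Proof of Theorem 3.** Since $a<1/\gamma$, Theorem 2 gives $P\{\hat C=C(m)\}\to1$. It suffices to study the second step with $\hat C$ replaced by $C=C(m)$.

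The first-order Taylor expansion of $m$ in $x_C$ at $x_C=0$ is multiaffine. It equals $m(0)$ at the origin and is within $Kh^2$ of $m$ on the window. So, under (5), the conditional root mean square error is at most $K(h^2\|w\|_1+\sigma\|w\|_2)$. It remains to exhibit good feasible weights.

The marked observations in the window are uniform on it. Their number $n'$ is binomial with mean $cn^{4/(4+|C|)}$. Put $h_j=h$ for $j\in C$ and $h_j=1$ otherwise. The functions $\Phi_J(x)=\prod_{j\in J}(\sqrt3x_j/h_j)$ are orthonormal on the window. The vector $\Phi$ satisfies $|\Phi|^2\le4^d$ there, and $|\Phi(0)|=1$.

We use the matrix Chernoff bound (Tropp, 2012). A sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $R$, with total expectation $n'I$, has least eigenvalue below $n'/2$ with probability at most $pe^{-n'/(8R)}$. Take $p=2^d$ and $R=4^d$. By the condition on $a$, the sum $\Sigma=\sum\Phi(X_i)\Phi(X_i)^T$ over these observations satisfies $\Sigma\succeq n'I/2$ with probability tending to one.

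On these observations take $w_i=\Phi(0)^T\Sigma^{-1}\Phi(X_i)$. Then (5) holds, $\|w\|_2^2\le2/n'$ and $\|w\|_1\le\sqrt2$. The rate follows. □

**Proof of Theorem 4.** *Sufficiency.* Replace $x_{C(m)}$ by the centre of its cell in a grid with $L$ intervals per axis. Then discard the terms with $|J|>\ell$ in (2). By (3), the error in $L^2$ is at most $k/L+3^{-\ell/2}$. The result lies in the unit ball of one of at most $(d+1)^k$ spaces of dimension at most $L^k(d+1)^\ell$.

So, for fixed $\eta>0$, the class $\mathcal M_k$ contains an $\eta^2$-net $\mathcal N$ with $\log|\mathcal N|\le(d+1)^{K(\eta)}=o(n)$. If $c=1$, use least squares over $\mathcal N$. Hoeffding's inequality and the Gaussian tail bound give $\limsup R_2\le\eta^4$, and $\eta$ is arbitrary.

Now let $k=0$ and $c>1/2$. We use Fourier deconvolution, as is done for mean-shift contamination (see Kotekal and Gao, 2024). Let $T$ be a sum of two independent uniform variables on $[-1,1]$, and put
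$$\chi(u)=E\cos(Tu)=\Big(\frac{\sin u}u\Big)^2,\qquad\chi^*(y)=E\big[e^{\sigma^2T^2/(2\eta^2)}\cos(Ty/\eta)\big].$$
Then $\chi^*$ is bounded and $E\chi^*(u+\varepsilon_1)=\chi(u/\eta)$.

Let $\check m$ maximize $n^{-1}\sum_i\chi^*(Y_i-g(X_i))$ over $g\in\mathcal N$. By Hoeffding's inequality, these averages are uniformly within $o_p(1)$ of their means. Since $\chi(u)\ge(1-u^2)_+$, the net point closest to $m$ has mean at least $c-\eta^2$. So, with probability tending to one,
$$c-2\eta^2\le\int\chi\Big(\frac{m-\check m}\eta\Big)f\,dU\le U\{|m-\check m|\le\sqrt\eta\}+\eta+1-c .$$
For small $\eta$ the set on the right has measure at least $c-1/2$. Apply Lemma 3 to $(m-\check m)/2$ and let $\eta\to0$.

*Necessity.* If $\log d\ne o(\log n)$, there is a fixed $\ell$ such that $M=\binom d\ell$ satisfies $M/n\to\infty$ along a subsequence. Take $f=1$ and independent random signs $e=(e_J)_{|J|=\ell}$. Let $m$ be the multiaffine function whose vertex values are the signs of
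$$F(v)=M^{-1/2}\sum_Je_Jv^J.$$
Its vector $u$ of coefficients of degree $\ell$ has $|u|\le1$. Moreover,
$$M^{-1/2}E\langle u,e\rangle=2^{-d}\sum_vE|F(v)|\ge3^{-1/2},$$
because $EF(v)^2=1$ and $EF(v)^4\le3$.

Given any estimator $\check m$, project it on the monomials of degree $\ell$, and project the coefficient vector on the unit ball. The result $\check u$ satisfies $\|\check m-m\|^2\ge3^{-\ell}|\check u-u|^2$.

Consider the reference law under which the data come from $m=0$, independently of $e$. Under it, $Ee^{t\langle\check u,e\rangle}\le e^{t^2/2}$. The divergence of the true joint law from it is at most $n/(2\sigma^2)$. The variational formula for divergence then gives $E\langle\check u,e\rangle\le\sqrt n/\sigma$ under the true law. Hence $E|\check u-u|\ge3^{-1/2}-o(1)$, and $R_2\ge3^{-\ell-1}-o(1)$ along the subsequence. □

## B. Lemmas

Fix $A\ge0$. Put $N=e^{\gamma d+(A+1)\sqrt d}$ and $\kappa=d^{-11}$, and let $\mathcal P$ be a Poisson process with intensity $NU$. Define
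$$T_\xi=\big\{v:\ \mu_\xi(v)\ge e^{-H(\xi)+(A+2)\sqrt d},\ \ \langle v-\xi,\xi\rangle\ge-d^{2/3}\big\},$$
$$B=\Big\{x:\sum_{\xi\in\mathcal P\setminus\{x\}}\mu_x(T_\xi)>\kappa\Big\}.$$
For a list $\mathcal S=(\xi_1,\xi_2,\dots)$ of distinct points, let $D_j=T_{\xi_j}\setminus\bigcup_{i<j}T_{\xi_i}$ and $\mathbf M=(\mu_{\xi_i}(D_j))_{i,j}$. Put
$$I_{\mathcal S}z(x)=\sum_j(\mathbf M^{-1}z)_j\,\mu_x(D_j),$$
with $I_{\mathcal S}=0$ if $\mathbf M$ is singular. Otherwise $I_{\mathcal S}z$ is the unique function in the span of the multiaffine functions $\mu_\cdot(D_j)$ that takes the values $z$ on $\mathcal S$. Appending points to the list leaves the earlier sets $D_j$ unchanged, so these spans are nested.

**Lemma 1** (interpolation). *As $d\to\infty$, we have $N\,E\,U(B)\to0$ and $\sup_xP(x\in B)\to0$. There are a constant $K_0=K_0(A)\ge2$ and an event $\Omega$, determined by $\mathcal P$, with $P(\Omega^c)=o(1/d)$. On $\Omega$, for every list $\mathcal S\subseteq\mathcal P$, the matrix $\mathbf M$ is invertible and*
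$$\|I_{\mathcal S}z\|_\infty\le K_0\|z\|_\infty,\qquad|I_{\mathcal S}z(x)|\le K_0\kappa\|z\|_\infty\quad\text{for }x\notin B\cup\mathcal P .$$

**Proof.** The first constraint gives $|T_\xi|\le e^{H(\xi)-(A+2)\sqrt d}$. By sign symmetry, $U\{\xi:v\in T_\xi\}$ does not depend on $v$, so it equals $2^{-d}\int|T_\xi|\,dU$. Therefore, for every $x$,
$$N\int\mu_x(T_\xi)\,dU(\xi)\le e^{-\sqrt d}. \tag{11}$$
Markov's inequality gives $\sup_xP(x\in B)\le e^{-\sqrt d}/\kappa\to0$.

Say that $\xi$ is *aligned* with $x$ if $\langle x-\xi,\xi\rangle\ge-2d^{2/3}$. If it is not, every $v\in T_\xi$ has $\langle v-x,\xi\rangle>d^{2/3}$. Hoeffding's inequality then gives $\mu_x(T_\xi)\le\eta:=e^{-d^{1/3}/2}$.

Let $Z$ be the sum of $\mu_x(T_\xi)$ over the points of $\mathcal P$ not aligned with $x$. By (11) and the exponential formula, $Ee^{Z/\eta}\le\exp(2e^{-\sqrt d}/\eta)\le e$ for large $d$. So $P(Z>\kappa)\le e^{1-\kappa/\eta}$.

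Let $x$ and $\xi$ be independent and uniform. Use Chernoff's bound with parameter 3 and the inequality $\sinh u/u\le e^{u^2/6}$. The probability of alignment is at most
$$e^{6d^{2/3}}\Big(\int_0^1e^{-3t^2/2}dt\Big)^d .$$
The integral is at most $1-\frac12+\frac9{40}-\frac9{112}+\frac3{128}<0.67$. Since $e^{2\gamma}\le4/e$ and $0.67\cdot4/e<0.99$,
$$N\,E\,U(B)\le N^2e^{6d^{2/3}}0.67^d+Ne^{1-\kappa/\eta}=O(0.99^d).$$
By the Mecke formula, the left side equals $E|\mathcal P\cap B|$.

Let $\Omega$ be the event that $\mathcal P\cap B=\varnothing$ and that every $\xi\in\mathcal P$ has $|\xi_j|\in[0.05,0.95]$ for at least half of its coordinates. The binomial Chernoff bound gives $P(\Omega^c)\le O(0.99^d)+N\,0.6^d=o(1/d)$.

For such $\xi$, the variance of $-\log\mu_\xi(V)$ is at least a constant times $d$. By the Berry–Esseen theorem, the first constraint in $T_\xi$ has $\mu_\xi$-probability bounded below by a positive constant depending on $A$. The second fails with probability at most $\eta$. So $\mu_\xi(T_\xi)\ge p$ for some $p=p(A)>0$ and all large $d$.

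On $\Omega$, the diagonal entries of $\mathbf M$ are thus at least $p-\kappa$, and the other entries of each row sum to at most $\kappa$. Diagonal dominance gives $\|\mathbf M^{-1}z\|_\infty\le\|z\|_\infty/(p-2\kappa)$. Take $K_0=2/p$. The first bound follows because the $D_j$ are disjoint, and the second from the definition of $B$. □

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Let $\Gamma(\lambda,z)$ be the measure on $\bigsqcup_{j\ge1}\mathbb R^j$ whose density on $\mathbb R^j$ is
$$\frac{e^{-\lambda}\lambda^{j-1}}{j!}\prod_{i=1}^j\varphi_\sigma(y_i-z).$$
It has mass at most one for $\lambda\ge0$, and $\Gamma(0,z)=N(z,\sigma^2)$. Write $\Gamma[\rho]=\int\Gamma\,d\rho$. Let $\beta_{z,r}$ be the probability measure with density $\lambda/r$ on the rectangle $\mathcal R_{z,r}=[0,1]\times[z-r,z+r]$.

**Lemma 2** (cancelling a translation). *Let $d\ge2$, $z\in\mathbb R$ and $0<r\le1$. Let $\rho$ be a nonnegative measure of mass at most one on $\mathcal R_{z,r}$. Let $\rho'$ be its translate by $(a_1,ra_2)$, where $|a_1|+|a_2|\le\tau\le d^{-2}$. There is a polynomial $\pi$, depending measurably on these data, such that*
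$$\int\pi\,d\beta_{z,r}=0,\qquad\sup_{\mathcal R_{z,r}}|\pi|\le Kd^8\tau,\qquad\big\|\Gamma[\rho']-\Gamma[\rho+\pi\beta_{z,r}]\big\|_{\rm var}\le K2^{-d}.$$
*The constant $K$ depends only on $\sigma$.*

**Proof.** Write the second coordinate as $z+ru$, and put $\mathcal R=\mathcal R_{0,1}$ and $\beta=\beta_{0,1}$. Let $P(\lambda,u)$ have degree at most $d$ in each variable, and let $\|P\|_{\mathcal R}$ be its supremum norm on $\mathcal R$.

Markov's polynomial inequality bounds each first partial derivative by $2d^2\|P\|_{\mathcal R}$. Iterating it in Taylor's formula gives
$$\Big|\int P\,d(\rho'-\rho)\Big|\le(e^{2d^2\tau}-1)\|P\|_{\mathcal R}\le7d^2\tau\|P\|_{\mathcal R}.$$
It also shows that $|P|\ge\|P\|_{\mathcal R}/2$ on a square of side $1/(8d^2)$ in $\mathcal R$. This square has $\beta$-measure at least $(8d^2)^{-3}/2$, so
$$\|P\|_{\mathcal R}\le64d^3\|P\|_{L^2(\beta)}.$$
Let $\pi$ represent the functional $P\mapsto\int P\,d(\rho'-\rho)$ on this space of polynomials, in the inner product of $L^2(\beta)$. It is a linear function of finitely many moments of $\rho'-\rho$. The two displays give $\|\pi\|_{\mathcal R}\le7\cdot64^2d^8\tau$. Taking $P=1$ gives $\int\pi\,d\beta=0$.

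The density of $\Gamma(\lambda,z+ru)$ is entire in $(\lambda,u)$. For complex $|u|\le6$ we have $\int|\varphi_\sigma(y-z-ru)|\,dy\le e^{18/\sigma^2}$. Hence $\|\Gamma(\lambda,z+ru)\|_{\rm var}\le K$ for $|\lambda|,|u|\le6$. By Cauchy's formula, the coefficient of $\lambda^iu^j$ has norm at most $K6^{-i-j}$. Truncation at degree $d$ in each variable therefore leaves an error of at most $K4^{-d}$ on $|\lambda|,|u|\le3/2$.

The signed measure $\rho'-\rho-\pi\beta$ is supported in that region. It annihilates the truncated series and has variation norm at most $Kd^6$. The last claim follows. □

The final lemma is a qualitative Remez inequality. Dimension-free bounds that depend on the degree are given by Nazarov, Sodin and Volberg (2003). Here the degree is unrestricted.

**Lemma 3** (rigidity). *For all $p,\epsilon>0$ there is $\eta>0$ with the following property. In any dimension, a multiaffine $g$ with $\|g\|_\infty\le1$ and $U\{|g|\le\eta\}\ge p$ satisfies $\|g\|\le\epsilon$.*

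**Proof.** Otherwise there are such functions $g_i$, in varying dimensions, with $U\{|g_i|\le1/i\}\ge p$ and $\|g_i\|>\epsilon$.

Independently for each coordinate $j$, let $(\xi_j,\xi_j')$ be the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. Then $\xi\cos t+\xi'\sin t$ has law $U$ for every real $t$. The random entire function $F_i(t)=g_i(\xi\cos t+\xi'\sin t)$ satisfies, by orthogonality and (3),
$$E|F_i(t)|^2=\sum_Jg_{i,J}^2\Big(\frac{\cosh(2\operatorname{Im}t)}3\Big)^{|J|}\le1\qquad\text{for }|\operatorname{Im}t|<\tfrac12 .$$
By the mean value inequality and Montel's theorem, the laws of the $F_i$ are tight in the space of analytic functions on this strip. Let $F$ be a subsequential limit in law.

The law of $F(t)$ is the same for all real $t$. It has an atom $p'\ge p$ at zero, and $p'<1$ because $EF(0)^2\ge\epsilon^2$. A nonzero analytic function has isolated zeros, so Fubini's theorem gives $P(F\equiv0)=p'$.

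The addition theorem for Legendre polynomials gives $E[P_\ell(\xi_j')\mid\xi_j]=P_\ell(0)P_\ell(\xi_j)$, and $|P_\ell(0)|\le1/2$ for $\ell\ge1$. Expanding in products of these polynomials, we get
$$\operatorname{Cov}(\phi(\xi),\phi(\xi'))\le\tfrac12\operatorname{Var}\phi(\xi)\qquad\text{for all }\phi\in L^2(U).$$
Take $\phi=(1-|g_i|/\eta)_+$, let $i\to\infty$, and then let $\eta\to0$. This yields
$$p'\le P\{F(0)=F(\pi/2)=0\}\le p'^2+\tfrac12p'(1-p'),$$
which is impossible for $0<p'<1$. □

## References

Aronow, P.M. and Lopatto, P. (2026) Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

Bertin, K. and Lecué, G. (2008) Selection of variables and dimension reduction in high-dimensional non-parametric regression, *Electronic Journal of Statistics*, 2, 1224–1241.

Comminges, L. and Dalalyan, A.S. (2012) Tight conditions for consistency of variable selection in the context of high dimensionality, *The Annals of Statistics*, 40, 2667–2696.

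Donoho, D.L. (1994) Statistical estimation and optimal recovery, *The Annals of Statistics*, 22, 238–270.

Dudley, R.M., Kulkarni, S.R., Richardson, T. and Zeitouni, O. (1994) A metric entropy bound is not sufficient for learnability, *IEEE Transactions on Information Theory*, 40, 883–885.

Feinstein, A. (1954) A new basic theorem of information theory, *IRE Transactions on Information Theory*, 4, 2–22.

Giordano, F., Lahiri, S.N. and Parrella, M.L. (2020) GRID: a variable selection and structure discovery method for high dimensional nonparametric regression, *The Annals of Statistics*, 48, 1848–1874.

Giordano, F. and Parrella, M.L. (2014) Bias-corrected inference for multivariate nonparametric regression: model selection and oracle property, DiSES Working Paper 3.232, Università di Salerno.

Kotekal, S. and Gao, C. (2024) Optimal estimation of the null distribution in large-scale inference, preprint.

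Lafferty, J. and Wasserman, L. (2008) Rodeo: sparse, greedy nonparametric regression, *The Annals of Statistics*, 36, 28–63.

Larsen, K.G., Pabbaraju, C. and Shetty, A. (2026) Learning with monotone adversarial corruptions, arXiv:2601.02193.

Last, G. and Penrose, M. (2017) *Lectures on the Poisson Process*, Cambridge University Press.

Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*, Springer.

Nazarov, F., Sodin, M. and Volberg, A. (2003) The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions, *St. Petersburg Mathematical Journal*, 14; arXiv:math/0108212.

Robins, J.M. and Ritov, Y. (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, *Statistics in Medicine*, 16, 285–319.

Shannon, C.E. (1948) A mathematical theory of communication, *Bell System Technical Journal*, 27, 379–423, 623–656.

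Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics*, 12, 389–434.

Wu, Y. and Yang, P. (2016) Minimax rates of entropy estimation on large alphabets via best polynomial approximation, *IEEE Transactions on Information Theory*, 62, 3702–3720.

Wyner, A.D. (1975) The common information of two dependent random variables, *IEEE Transactions on Information Theory*, 21, 163–179.
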